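\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[boxruled]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathsf X}
\newcommand{\Act}{\mathsf A}
\newcommand{\E}{\mathsf E}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Rc}{\mathcal R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lft}{\operatorname{Left}}
\newcommand{\Rgt}{\operatorname{Right}}

\title{Polynomial Algorithms for Robustly Unique Equilibria of Smooth Controllable Multi-Population Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
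Global guarantees for computing equilibria of discrete-time regularized mean-field games usually rest on contraction or monotonicity. We show that uniqueness is enough, provided that it holds at every finite horizon and initial measure and survives small time-varying Lipschitz perturbations of the costs. We assume finite state and action spaces, smooth data, positive transition kernels that depend nondegenerately on the action, and initial measures bounded away from zero. We work in exact real arithmetic and count evaluations of the one-step maps and their derivatives. For every such game, a deterministic algorithm computes $b$ bits of the horizon-$T$ equilibrium with $O(T^3\log T+T\log b)$ evaluations, where the constant depends on the game. Suppose further that the perturbations may have amplitude up to five times the natural bound on the value functions, while keeping a small Lipschitz constant. Then a Las Vegas algorithm needs $O(T^\nu+T\log b)$ evaluations in expectation. Here $\nu$ and the constant depend only on the discount, a regularity bound and the robustness margin, and not otherwise on the numbers of states, actions and populations. Both results cover games with exponential sensitivity to the initial measure along some equilibria and to the terminal cost along others.
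\end{abstract}

\section{Introduction}

This paper concerns the cost of computing a mean-field equilibrium (MFE) of a discrete-time regularized mean-field game (MFG) when the horizon $T$ is long. Algorithms with global guarantees are usually built on contraction or on monotonicity. In the regularized setting, each hypothesis makes the MFE unique. Each also supplies a norm or a pairing in which an iteration makes progress. We show that this additional structure is not needed. For smooth games with positive kernels in which the actions can move the state distribution in every direction, uniqueness that is stable under small time-varying cost perturbations already yields a polynomial algorithm.

Our starting point is the variational contraction condition of Ayd{\i}n and Ba\c{s}ar \cite{AB}. It asks for a rate $r>0$ such that the equilibrium iteration contracts once the error at time $t$ is divided by $r^t$. Since $r$ need not equal $1$, the condition does not ask that perturbations decay in time. It asks only that forward amplification be offset by backward damping, or the reverse. We prove that robust uniqueness forces such a balance. However, the rate now varies with time and depends on the equilibrium, which is the unknown.

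This dependence is the main difficulty. An iterate that is far from the equilibrium need not share its rates, so there is no evident norm in which to measure progress. Moreover, the equilibrium equations can have a condition number that is exponential in $T$. The straightforward bounds for continuation methods, and for backward induction on a grid of state measures, are then exponential as well.

\subsection{Literature Review}

The discrete-time model goes back to \cite{SBR}. Contraction-based algorithms appear in \cite{GHXZ,CK,AKS}. Horizon-independent conditions were obtained in \cite{ABS} for one population, in \cite{AB} for several populations, and in \cite{YAB} in continuous time. Algorithms based on the monotonicity condition of Lasry and Lions \cite{LL} include \cite{Per,ABSm}. Outside these two classes, \cite{GHZ} proves local convergence of an optimization method, and \cite{Light} treats stationary equilibria with low-dimensional interactions. For general Lipschitz data, computing an MFE is PPAD-complete \cite{YGH}. Our regularity assumptions are stronger than the Lipschitz assumptions of \cite{AB}, but we impose no smallness or sign condition on the interaction.

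Three numerical methods are close to ours. Delarue and Menozzi \cite{DM} tabulate the decoupling field of a forward--backward system, so the accuracy of the output is limited by that of the table. Our tables have a fixed accuracy, independent of $T$ and $b$. Chassagneux, Crisan and Delarue \cite{CCD} use the regularity of the decoupling field in a nested Picard scheme, whose cost grows exponentially with the number of time intervals. Na, Shin, Anitescu and Zavala \cite{NSAZ} prove local convergence of overlapping Schwarz iterations for optimal control problems in which sensitivities decay exponentially in time. We also use overlapping windows, but we have neither such decay nor a good starting point.

The principle that a robust qualitative property forces a dominated splitting is classical in smooth dynamics \cite{Mane,BDP}. The closest instance is \cite{CIS}, where robust absence of conjugate points is shown to imply hyperbolicity. Section~\ref{s:var} proves a quantitative version of this principle for MFGs. We also borrow the counting argument of Pliss \cite{Pliss} and Smale's notion of an approximate zero \cite{Smale}. To our knowledge, no polynomial bound in the horizon was previously known under robust uniqueness.

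\subsection{Contributions}

All results are stated under Assumption~\ref{a:1} and in the model of computation of Section~\ref{s:pre}.
\begin{enumerate}
\item In Section~\ref{s:var}, we derive weighted sensitivity estimates from robust uniqueness. The weights are path-dependent counterparts of the weights $r^t$ in \cite{AB}.
\item In Section~\ref{s:det}, we give a deterministic algorithm of nearly cubic cost in $T$ for every robustly unique game (Theorem~\ref{t:det}). Its constant depends on the game, and it uses a table whose size is exponential in the dimension.
\item In Section~\ref{s:rand}, we remove the dependence on the dimension when uniqueness also survives perturbations of large amplitude and small Lipschitz constant (Theorem~\ref{t:rand}). This algorithm is randomized, and its exponent depends on the discount, regularity and robustness constants.
\item In Section~\ref{s:inf}, we deduce that infinite-horizon $\epsilon$-equilibria of these games can be computed at a cost polylogarithmic in $1/\epsilon$.
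\item In Section~\ref{s:ex}, we show that monotonicity, and variational contraction on a suitable ball of values, both imply robust uniqueness. We also give a game covered by both theorems for which no constant rate $r$ exists.
\end{enumerate}

\section{Preliminaries}\label{s:pre}

There are $N$ populations, a finite state space $\X$ with $|\X|\ge2$, and a finite action space $\Act$. Population $i$ has a cost $c_i(x,a,\tau)$, a kernel $p_i(y\mid x,a,\tau)$, a discount factor $\beta_i\in(0,1)$ and a strongly convex regularizer $\rho_i\Omega_i$ on $\mathcal P(\Act)$. Here $\tau\in\mathcal P(\X)^N$. Put $\beta=\max_i\beta_i$. Given a flow $(\tau_t)$, an agent of population $i$ minimizes
\[
\mathbb E\sum_{t=0}^{T-1}\beta_i^t\bigl[c_i(x_t,a_t,\tau_t)+\rho_i\Omega_i(\pi_{t,i}(\cdot\mid x_t))\bigr].
\]
An MFE consists of a flow and of optimal policies that generate it.

Additive constants in a value function do not affect the policy. We therefore regard both values and differences of state measures as elements of
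\[
\E=\Bigl\{\xi\in\mathbb R^{[N]\times\X}:\ \sum_x\xi_i(x)=0\text{ for all }i\Bigr\},\qquad d=\dim\E=N(|\X|-1).
\]
Let $\Pi$ be the orthogonal projection onto $\E$. Let $S_i(q)=\min_{u\in\mathcal P(\Act)}\{\langle q,u\rangle+\rho_i\Omega_i(u)\}$; the minimizer is $\nabla S_i(q)$. For $w\in\E$, define
\begin{align*}
Q_i(x,a)&=c_i(x,a,\tau)+\beta_i\sum_yp_i(y\mid x,a,\tau)w_i(y),&\pi_i(\cdot\mid x)&=\nabla S_i(Q_i(x,\cdot)),\\
F_i(\tau,w)&=\sum_{x,a}\tau_i(x)\pi_i(a\mid x)p_i(\cdot\mid x,a,\tau),&G(\tau,w)&=\Pi\bigl(S_i(Q_i(x,\cdot))\bigr)_{i,x}.
\end{align*}
By dynamic programming, the MFEs starting from $\tau_0$ correspond to the solutions of
\[
\tau_{t+1}=F(\tau_t,v_{t+1}),\qquad v_t=G(\tau_t,v_{t+1})\quad(0\le t<T),\qquad v_T=0.
\]
The following assumption is in force throughout.

\begin{assumption}\label{a:1}
\begin{enumerate}
\item[(a)] (Smoothness.) The functions $c_i$ and $p_i$ are $C^2$ in $\tau$. The function $S_i$ is $C^3$, and its Hessian is negative definite on zero-sum vectors. The entropy regularizer has this property.
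\item[(b)] (Positivity.) There is $p_0>0$ such that all transition probabilities exceed $p_0$.
\item[(c)] (Controllability.) For all $i$ and $\tau$, the vectors $p_i(\cdot\mid x,a,\tau)-p_i(\cdot\mid x,a',\tau)$, with $x\in\X$ and $a,a'\in\Act$, span the zero-sum vectors of $\mathbb R^\X$.
\end{enumerate}
\end{assumption}

We take initial measures in $\Tc=\{\tau:\tau_i(x)\ge p_0\text{ for all }i,x\}$. This set is a product of simplices, and $F$ maps into its relative interior. Write
\[
A=\partial_\tau F,\qquad B=\partial_wF,\qquad C=\partial_\tau G,\qquad D=\partial_wG.
\]
For $\eta\in\E$ and $q_{i,x}(a)=\sum_yp_i(y\mid x,a,\tau)\eta_i(y)$, we have
\[
\langle\eta,B\eta\rangle=\sum_{i,x}\beta_i\tau_i(x)\langle q_{i,x},\nabla^2S_i(Q_i(x,\cdot))\,q_{i,x}\rangle.
\]
The Hessian annihilates constants. Hence (a) and (c) show that $B$ is negative definite, and in particular invertible.

We give differences of state measures an arbitrary norm. For values, fix $V_0>0$ with $\osc_{x,a}c_i(x,a,\tau)\le(1-\beta)V_0$ for all $i$ and $\tau$, and use the norm $\max_i\osc(w_i)/V_0$. Both norms are written $|\cdot|$, and operator norms are written $\|\cdot\|$. Since $S_i$ is monotone and commutes with the addition of constants,
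\begin{equation}\label{e:G}
|G(\tau,w)|\le1-\beta+\beta|w|.
\end{equation}
Thus equilibrium values lie in the unit ball. Put $W=6/(1-\beta)$. Let $K\ge1$ bound the norms of $A,B,B^{-1},C,D$, and the Lipschitz constants of $A,B,C,D$, on $\Tc\times\{|w|\le W\}$.

\begin{definition}\label{d:rob}
Let $0<\Lambda\le5$ and $0<\varepsilon\le1$. The game is \emph{$(\Lambda,\varepsilon)$-unique} if the following holds for every $n\ge1$, every $\tau_0\in\Tc$, and all $\varepsilon$-Lipschitz maps $f_1,\dots,f_n:\Tc\to\E$ bounded by $\Lambda$. The horizon-$n$ game with additional running costs $f_t(\tau_t)_i(x)$ for $1\le t<n$, and terminal cost $f_n(\tau_n)_i(x)$, has at most one MFE starting from $\tau_0$. The game is \emph{robustly unique} if it is $(\Lambda,\varepsilon)$-unique for some $\Lambda$ and $\varepsilon$.
\end{definition}

We will view every candidate solution as an exact MFE of a perturbed game.

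\begin{definition}
A \emph{path} of length $n$ is a sequence $z_t=(\tau_t,v_t)\in\Tc\times\E$, $0\le t\le n$, with $\tau_{t+1}=F(\tau_t,v_{t+1})$ and $v_0=G(\tau_0,v_1)$. Its \emph{tilts} are
\[
f_t=v_t-G(\tau_t,v_{t+1})\quad(1\le t<n),\qquad f_n=v_n.
\]
The path is \emph{admissible} if $|f_t|\le4\Lambda/5$ for all $t$. We write $|z_t-z_t'|=|\tau_t-\tau_t'|+|v_t-v_t'|$.
\end{definition}

A path is determined by $\tau_0$ and $v_1,\dots,v_n$. By \eqref{e:G}, its values are bounded by $1+\max_t|f_t|/(1-\beta)$. For admissible paths this is at most $W-1$.

\begin{lemma}\label{l:two}
Suppose that the game is $(\Lambda,\varepsilon)$-unique.
\begin{enumerate}
\item[(a)] Two paths with the same $\tau_0$ coincide if their tilts are bounded by $\Lambda$ and satisfy $|f_t-f_t'|\le\varepsilon|\tau_t-\tau_t'|$ for all $t$.
\item[(b)] For each $\tau_0\in\Tc$ and each sequence of tilts bounded by $\Lambda$, there is exactly one path, and it depends continuously on these data.
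\end{enumerate}
\end{lemma}
\begin{proof}
In (a), both paths are MFEs for the perturbations
\[
\tau\mapsto f_t+\min\{1,|\tau-\tau_t|/|\tau'_t-\tau_t|\}\,(f'_t-f_t),
\]
which we take to be constant when $\tau_t=\tau_t'$. In (b), existence follows from Brouwer's theorem applied to $(v_t)\mapsto(G(\tau_t,v_{t+1})+f_t)$ on a product of balls of radius $W$, with $v_n=f_n$. Uniqueness follows from (a), and continuity from uniqueness and compactness.
\end{proof}

\paragraph{Model of computation.} We use exact real arithmetic and comparisons. An \emph{evaluation} returns $F$, $G$ and their first derivatives at one point. The algorithms use finitely many parameters that are independent of $T$, $\tau_0$ and the accuracy. To \emph{compute the MFE $z^*$ to $b$ bits} means to output a path from $\tau_0$ with $\max_t|z_t-z_t^*|\le2^{-b}$. We take $T,b\ge2$.

\section{Variational Estimates with Path-Dependent Rates}\label{s:var}

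In this section the game is $(\Lambda,\varepsilon)$-unique. Along a path, $A_t,B_t,C_t,D_t$ denote the derivatives at $(\tau_t,v_{t+1})$.

\subsection{Statement of the Estimates}

Define $\Rc_t(P)=C_t+D_tP(I-B_tP)^{-1}A_t$, and consider the Riccati recursion $P_n=0$, $P_t=\Rc_t(P_{t+1})$. Put
\[
R_t=(I-B_tP_{t+1})^{-1}A_t,\qquad Z_t=(I-B_tP_{t+1})^{-1}B_t,\qquad L_t=D_t(I-P_{t+1}B_t)^{-1}.
\]
For $s\le t$, let $R_{t:s}=R_{t-1}\cdots R_s$ and $L_{s:t}=L_s\cdots L_{t-1}$. These products carry perturbations of measures forward and perturbations of values backward. The linearized problem on a window $[s,e]$, with data $\xi_s$ and $\varphi_s,\dots,\varphi_e$, is
\begin{equation}\label{e:lin}
\xi_{t+1}=A_t\xi_t+B_t\eta_{t+1},\qquad\eta_t=C_t\xi_t+D_t\eta_{t+1}+\varphi_t\quad(s\le t<e),\qquad\eta_e=\varphi_e.
\end{equation}
The substitution $\zeta_t=\eta_t-P_t\xi_t$ turns the first two equations into
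\begin{equation}\label{e:tri}
\xi_{t+1}=R_t\xi_t+Z_t\zeta_{t+1},\qquad\zeta_t=L_t\zeta_{t+1}+\varphi_t.
\end{equation}
Taking $\varphi_t=0$ and $\zeta_{t+1}=\Delta\xi_{t+1}$ for a matrix $\Delta$ gives
\begin{equation}\label{e:diff}
\Rc_t(P_{t+1}+\Delta)-\Rc_t(P_{t+1})=L_t\Delta(I-Z_t\Delta)^{-1}R_t=L_t\Delta\bigl(I-B_t(P_{t+1}+\Delta)\bigr)^{-1}A_t.
\end{equation}
This identity holds with any matrix in place of $P_{t+1}$, as long as the inverses exist.

\begin{proposition}\label{p:green}
There are $M\ge2$ and $\theta\in(0,1)$, depending only on $K$ and $\varepsilon$, such that the following holds along every admissible path.
\begin{enumerate}
\item[(a)] The matrices $P_t$, $(I-B_tP_{t+1})^{-1}$, $R_t$, $Z_t$, $L_t$ exist and have norm at most $M$. Moreover,
\[
\|L_{s:t}\|\,\|R_{t:s}\|\le M\theta^{t-s}.
\]
\item[(b)] There are weights $\omega_0,\dots,\omega_n>0$, with $M^{-1}\le\omega_{t+1}/\omega_t\le M$, such that on every window $[s,e]$ with $|v_e|\le4\Lambda/5$ the problem \eqref{e:lin} has a unique solution, and
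\begin{equation}\label{e:green}
\frac{|\xi_t|+|\eta_t|}{\omega_t}\le M\Bigl(\theta^{t-s}\frac{|\xi_s|}{\omega_s}+\sum_{j=s}^e\theta^{|t-j|}\frac{|\varphi_j|}{\omega_j}\Bigr).
\end{equation}
\end{enumerate}
\end{proposition}

The proof takes three steps.

\subsection{Step 1: Nondegeneracy}

\begin{lemma}\label{l:nd}
Along an admissible path, let $\|E_t\|\le\varepsilon/2$ for $1\le t\le n$, and let $E_0=0$. Then the recursion
\begin{equation}\label{e:pert}
\tilde P_n=E_n,\qquad\tilde P_t=\Rc_t(\tilde P_{t+1})+E_t
\end{equation}
is well defined, that is, every $I-B_t\tilde P_{t+1}$ is invertible.
\end{lemma}
\begin{proof}
Suppose otherwise, and consider the largest $t$ at which invertibility fails. A final segment of an admissible path is admissible, so we may assume that $t=0$.

Consider the equations on $[1,n]$ with tilts $f_t+E_t(\tau'_t-\tau_t)$, $1\le t\le n$. The implicit function theorem, applied backward from time $n$, gives a solution $z'$ near $z$ for every $\tau_1'$ near $\tau_1$. Its value at time $1$ is a $C^1$ function $U(\tau_1')$, with $U(\tau_1)=v_1$ and derivative $\tilde P_1$ at $\tau_1$.

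Choose $\xi\ne0$ with $B_0\tilde P_1\xi=\xi$. For small $\sigma>0$, set
\[
v_1'=v_1+\sigma\tilde P_1\xi,\qquad\tau_1'=F(\tau_0,v_1')=\tau_1+\sigma\xi+o(\sigma),
\]
and continue with the local solution from $\tau_1'$. We have $v_1'-U(\tau_1')=o(\sigma)$. The resulting path therefore satisfies $f_t'-f_t=E_t(\tau_t'-\tau_t)$ for $t\ge2$, and the same up to $o(\sigma)$ for $t=1$. For small $\sigma$ this contradicts Lemma~\ref{l:two}(a).
\end{proof}

\subsection{Step 2: Domination}

\begin{proof}[Proof of Proposition~\ref{p:green}(a)]
Put $\varepsilon_0=\varepsilon/6$. Consider \eqref{e:pert} with $\|E_t\|\le2\varepsilon_0$, and abbreviate $B=B_t$, $\tilde P=\tilde P_{t+1}$ and $\tilde Z=(I-B\tilde P)^{-1}B$. By Lemma~\ref{l:nd}, the matrix
\[
I-\tilde ZE=(I-B\tilde P)^{-1}\bigl(I-B(\tilde P+E)\bigr)
\]
is invertible whenever $\|E\|\le\varepsilon_0$. It follows that $\|\tilde Z\|\le1/\varepsilon_0$. Indeed, if $|\tilde Z\eta|>|\eta|/\varepsilon_0$, then some rank-one $E$ of norm less than $\varepsilon_0$ maps $\tilde Z\eta$ to $\eta$, and $I-\tilde ZE$ annihilates $\tilde Z\eta$. Next,
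\[
(I-B\tilde P)^{-1}=\tilde ZB^{-1},\qquad(I-\tilde PB)^{-1}=B^{-1}\tilde Z,\qquad\tilde P(I-B\tilde P)^{-1}=B^{-1}(\tilde ZB^{-1}-I).
\]
Hence, for all these perturbed recursions, the matrices listed in (a) are bounded by a constant $M_0=M_0(K,\varepsilon)\ge1$.

For small $\gamma>0$, put $\hat P_t=P_t+\gamma(B_{t-1}^{-1}-P_t)$ for $1\le t\le n$, and $\hat P_0=\Rc_0(\hat P_1)$. Then $I-B_t\hat P_{t+1}=(1-\gamma)(I-B_tP_{t+1})$, and likewise with the factors in the other order. Thus
\[
\hat R_t=R_t/(1-\gamma),\qquad\hat L_t=L_t/(1-\gamma).
\]
The sequence $\hat P$ solves \eqref{e:pert} with $\|E_t\|=O(\gamma)$. Fix $\gamma=\gamma(K,\varepsilon)$ so that $\|E_t\|\le\varepsilon_0$.

Let $s<t$. Take a unit value vector $\eta$ and a linear functional $\psi$ of norm one on differences of measures. Add $\sigma\,\eta\otimes\psi$ to $E_t$, where $|\sigma|\le\varepsilon_0$. For rank-one $\Delta=\sigma'\eta'\otimes\psi'$, we have
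\[
\Delta(I-Z\Delta)^{-1}=\frac{\Delta}{1-\sigma'\psi'(Z\eta')},
\]
and the denominator is nonzero exactly when $I-Z\Delta$ is invertible. By \eqref{e:diff}, Lemma~\ref{l:nd} and backward induction, $\hat P_s$ therefore changes by
\[
\frac{\sigma}{1-\kappa_s\sigma}\,(\hat L_{s:t}\eta)\otimes(\psi\circ\hat R_{t:s}),
\]
where $\kappa_s$ does not depend on $\sigma$, and $1-\kappa_s\sigma\ne0$ for all $|\sigma|\le\varepsilon_0$. In particular $|\kappa_s|\varepsilon_0<1$. The change has norm at most $2M_0$. Taking $\sigma=\varepsilon_0$ and optimizing over $\eta$ and $\psi$, we obtain
\[
\|L_{s:t}\|\,\|R_{t:s}\|\le\frac{4M_0}{\varepsilon_0}(1-\gamma)^{2(t-s)}.\qedhere
\]
\end{proof}

\subsection{Step 3: Construction of the Weights}

\begin{proof}[Proof of Proposition~\ref{p:green}(b)]
Choose $k$ such that the product in (a) is at most $1/4$ when $t-s=k$. On each complete block $[s,t]=[jk,(j+1)k]$, put
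\[
r_j=\max\{2\|R_{t:s}\|,\,1/(2M_0^k)\}.
\]
Then $r_j\le2M_0^k$, $\|R_{t:s}\|\le r_j/2$ and $\|L_{s:t}\|\le1/(2r_j)$. Let consecutive weights have ratio $r_j^{1/k}$ on this block, and ratio $1$ on the last incomplete block. With $\theta=2^{-1/k}$ and a suitable constant $M'$, we get for all $s\le t$
\[
\|R_{t:s}\|\le M'\theta^{t-s}\frac{\omega_t}{\omega_s},\qquad\|L_{s:t}\|\le M'\theta^{t-s}\frac{\omega_s}{\omega_t}.
\]

First replace the terminal condition in \eqref{e:lin} by $\eta_e=P_e\xi_e+\varphi_e$, and call this the modified problem. By \eqref{e:tri}, its solution is
\[
\zeta_t=\sum_{j=t}^eL_{t:j}\varphi_j,\qquad\xi_t=R_{t:s}\xi_s+\sum_{l=s+1}^tR_{t:l}Z_{l-1}\zeta_l.
\]
Since $\sum_{l\le\min(t,j)}\theta^{t-l}\theta^{j-l}\le\theta^{|t-j|}/(1-\theta^2)$, this solution satisfies \eqref{e:green}. This settles the case $e=n$, because $P_n=0$.

For general $e$, the restriction of the path to $[s,e]$ is itself admissible. Applying the case just proved to this restriction shows that \eqref{e:lin} is uniquely solvable, and that $|\xi_e|=O(|\varphi_e|)$ when $\varphi_e$ is the only nonzero datum.

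Now let $(\xi',\eta')$ solve the modified problem with the given data. The correction $(\xi'',\eta'')=(\xi-\xi',\eta-\eta')$ solves \eqref{e:lin} with the single datum $\eta_e''=-P_e\xi_e'$. Hence $|\xi''_e|=O(|\xi'_e|)$. The correction also solves the modified problem with the single terminal datum $\eta''_e-P_e\xi''_e$, whose norm is $O(|\xi'_e|)$. Its norm at time $t$ is therefore $O(\theta^{e-t}|\xi'_e|\,\omega_t/\omega_e)$. Insert the bound \eqref{e:green} for $\xi'_e$, and use $\theta^{e-t}\theta^{e-j}\le\theta^{|t-j|}$. This proves (b). Finally, enlarge $M$ and $\theta$ so that they serve in both parts.
\end{proof}

\subsection{Lipschitz Dependence and Newton Refinement}

\begin{corollary}\label{c:lip}
An admissible path is a $C^1$ function of its initial measure and its tilts. Suppose that the data of two admissible paths differ only at time $j$, by a vector of norm $a$, where $j=0$ refers to the initial measure. Then
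\[
|z_t-z'_t|\le M^{|t-j|+1}a.
\]
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{l:two}(b), Proposition~\ref{p:green} and the implicit function theorem. For the second, integrate \eqref{e:green} along the segment joining the two data.
\end{proof}

For $|g|\le4\Lambda/5$, the \emph{problem} $(n,\tau_0,g)$ asks for the path from $\tau_0$ with $v_n=g$ and $f_1=\dots=f_{n-1}=0$. Let $\Theta$ map $(v_1,\dots,v_{n-1})$ to $(f_1,\dots,f_{n-1})$, with maximum norms over time. By the chain rule and Corollary~\ref{c:lip}, there is $\Gamma=\Gamma(K,\varepsilon,\Lambda)\ge8$ with $\Gamma^{-3}\le4\Lambda/5$ such that $\Gamma^n$ bounds
\begin{itemize}
\item the Lipschitz constants of $\Theta$ and of its derivative $\Theta'$ on $\{|v_t|\le W\}$;
\item the norm of $(\Theta')^{-1}$ at admissible paths;
\item the Lipschitz constant of an admissible path as a function of its data.
\end{itemize}
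We call a path with the prescribed $\tau_0$ and $g$ \emph{certified} if $|\Theta|\le\Gamma^{-3n}$.

\begin{lemma}\label{l:newton}
From a certified path, $O(n\log b)$ evaluations give a path whose residual $|\Theta|$ and whose distance to the solution are both at most $2^{-b}$. From any admissible path with the prescribed $\tau_0$ and $g$, $O(n\Gamma^{3n})$ evaluations give a certified path.
\end{lemma}
\begin{proof}
Take the step $v^+=v-\alpha(\Theta')^{-1}\Theta$ with $\alpha=\min\{1,\Gamma^{-3n}/|\Theta|\}$. Its length is at most $1$, so Taylor's formula applies and gives
\[
|\Theta(v^+)|\le(1-\alpha)|\Theta|+\tfrac12\alpha^2\Gamma^{3n}|\Theta|^2\le(1-\alpha/2)|\Theta|.
\]
The path thus stays admissible. Until it is certified, the residual drops by at least $\Gamma^{-3n}/2$ per step. Afterwards, the quantity $x=\Gamma^{3n}|\Theta|\le1$ is replaced by at most $x^2/2$, and $x$ bounds the distance to the solution. By \eqref{e:tri}, each step takes $O(n)$ evaluations and $O(nd^3)$ operations.
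\end{proof}

The second bound is the exponential cost of continuation. The next two sections find certified paths at polynomial cost.

\section{A Deterministic Iterative Algorithm for Robustly Unique MFGs}\label{s:det}

\subsection{Statement of the Main Result}

\begin{theorem}\label{t:det}
Suppose that Assumption~\ref{a:1} holds and that the game is robustly unique. There is a deterministic algorithm that, given $T$, $b$ and $\tau_0\in\Tc$, computes the horizon-$T$ MFE to $b$ bits with
\[
O(T^3\log T+T\log b)
\]
evaluations and arithmetic operations. The parameters of the algorithm and the implied constant depend on the game, but not on $T$, $b$ or $\tau_0$.
\end{theorem}

Let $U_n(\tau)$ be the initial value $v_0$ of the horizon-$n$ MFE starting from $\tau$, and let $U_0=0$. The proof has three components.
\begin{enumerate}
\item The functions $U_n$ can be stored to any fixed $C^1$ accuracy in tables of bounded size.
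\item After the tables are subtracted, the unknown values become small offsets, which can be kept small by truncation.
\item In the resulting iteration, the initial time interval on which the measures are approximately correct grows at a constant speed.
\end{enumerate}
Constants in this section may depend on the game.

\subsection{Step 1: Tables of Fixed Accuracy}

\begin{lemma}\label{l:compact}
The family $\{U_n:n\ge0\}$ is precompact in $C^1(\Tc,\E)$.
\end{lemma}
\begin{proof}
We have $|U_n|\le1$, and the derivative of $U_n$ is $P_0$, which has norm at most $M$. It remains to show that the derivatives are equicontinuous.

Fix $k$, and compare the MFEs starting from nearby points $\tau$ and $\tau'$. By Corollary~\ref{c:lip}, they differ by $O_k(|\tau-\tau'|)$ up to time $k$. Put $\Delta_t=P'_t-P_t$. For $t<\min(k,n)$, \eqref{e:diff} gives
\[
\Delta_t=L_t\Delta_{t+1}R'_t+O_k(|\tau-\tau'|),\qquad\Delta_t=L'_t\Delta_{t+1}R_t+O_k(|\tau-\tau'|),
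\]
where the second formula follows by exchanging the two paths. If $n\le k$, then $\Delta_n=0$ and so $\Delta_0=O_k(|\tau-\tau'|)$. Otherwise, Proposition~\ref{p:green}(a) bounds the geometric mean of $\|L_{0:k}\|\|R'_{k:0}\|$ and $\|L'_{0:k}\|\|R_{k:0}\|$ by $M\theta^k$. Using the smaller of the two, we get
\[
\|\Delta_0\|\le2M^2\theta^k+O_k(|\tau-\tau'|).
\]
Since $k$ is arbitrary, the Arzel\`a--Ascoli theorem applies.
\end{proof}

Consider Bernstein polynomials on the product of simplices $\Tc$. Their derivatives are Bernstein averages of difference quotients, so they converge in $C^1$, uniformly over the family in Lemma~\ref{l:compact}. Hence, for each $\bar h>0$, there are a finite set of nodes and a tolerance, both independent of $n$, with the following property. Values of $U_n$ at the nodes, known within the tolerance, determine a polynomial $\hat U_n$ of fixed degree such that
\begin{equation}\label{e:table}
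\|\hat U_n-U_n\|_{C^1}\le\bar h.
\end{equation}
We set $\hat U_0=0$. The constant $\bar h$ is chosen in the next step.

\subsection{Step 2: The Block Iteration}

Fix $k$ with $M\theta^k\le1/64$. A \emph{block problem} is an MFG of horizon less than $2k$, with initial measure $\sigma\in\Tc$, whose terminal cost is within $3\bar h$ of some $U_{n'}$ in $C^1$.

A solution exists by Brouwer's theorem. Continuing it by the horizon-$n'$ MFE gives an MFE of a longer game that is perturbed at a single time. For small $\bar h$, the solution is therefore unique. By Corollary~\ref{c:lip}, it lies within $O(\bar h)$ of the first block of the unperturbed longer MFE from $\sigma$. Its Riccati recursion starts from the derivative of the terminal cost. By Lemma~\ref{l:compact} and Proposition~\ref{p:green}(a), this recursion is well defined, and it differs from the unperturbed one by $o(1)$ as $\bar h\to0$, uniformly in $\sigma$ and $n'$.

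We need only terminal costs that are polynomials of the fixed degree and lie within $2\bar h$ of the closure of $\{U_{n'}\}$. These block problems form a compact family of smooth equations with unique, nondegenerate solutions. By compactness, on a sufficiently fine fixed grid of values, the point of least residual lies in the region where Newton's method converges quadratically. A block problem can thus be solved to accuracy $2^{-O(n)}$ at cost $O(\log(n+1))$.

Now suppose that $\hat U_0,\dots,\hat U_{n-1}$ satisfy \eqref{e:table}, and let $z^*$ be the horizon-$n$ MFE from a given $\tau_0$. If $n<k$, this is a block problem. Otherwise, choose times $0=t_0<\dots<t_q=n$ with gaps in $[k,2k)$. For $\sigma\in\Tc$ and $|h|\le\bar h$, solve the block problem on $[t_j,t_{j+1}]$ with initial measure $\sigma$ and terminal cost $\hat U_{n-t_{j+1}}+h$. In terms of its solution, define
\[
\Phi_j(\sigma,h)=\tau_{t_{j+1}}\quad(0\le j<q),\qquad H_j(\sigma,h)=v_{t_j}-\hat U_{n-t_j}(\sigma)\quad(1\le j<q).
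\]
Let $\operatorname{clip}$ be the radial retraction onto $\{|h|\le\bar h\}$, which is $2$-Lipschitz. A \emph{sweep} is the simultaneous update
\begin{equation}\label{e:sweep}
\sigma_{j+1}^+=\Phi_j(\sigma_j,h_{j+1}),\qquad h_j^+=\operatorname{clip}H_j(\sigma_j,h_{j+1}),
\end{equation}
with $\sigma_0=\tau_0$ and $h_q=0$ held fixed. It has the fixed point
\[
\sigma_j^*=\tau^*_{t_j},\qquad h_j^*=(U_{n-t_j}-\hat U_{n-t_j})(\sigma^*_j).
\]

Let $R$ and $L$ be the products over block $j$ along $z^*$, so that $\|R\|\|L\|\le1/64$. Put $r_j=\max\{8\|R\|,1/\bar r\}$ with $\bar r=8M^{2k}$. Then
\[
1/\bar r\le r_j\le\bar r,\qquad\|R\|\le r_j/8,\qquad\|L\|\le1/(8r_j).
\]
By \eqref{e:tri}, $\partial_\sigma\Phi_j$ and $\partial_hH_j$ are the corresponding products for the block problem, and $\|\partial_h\Phi_j\|\le M_1$ for a constant $M_1\ge1$ independent of $\bar h$. Also, $\partial_\sigma H_j$ is the initial Riccati matrix of the block problem minus the derivative of $\hat U_{n-t_j}$. It is therefore $o(1)$ as $\bar h\to0$. By equicontinuity, we can choose first $\delta>0$ and then $\bar h\le\delta/(16M_1)$, independently of $n$ and $\tau_0$, such that
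\begin{equation}\label{e:der}
\|\partial_\sigma\Phi_j\|\le\frac{r_j}4,\qquad\|\partial_hH_j\|\le\frac1{4r_j},\qquad\|\partial_\sigma H_j\|\le\frac1{32M_1}
\end{equation}
whenever $|\sigma-\sigma_j^*|\le\delta$ and $|h|\le\bar h$.

\subsection{Step 3: Propagation of Accuracy}

The bounds \eqref{e:der} hold only near the unknown equilibrium. The truncation turns them into a global result.

\begin{lemma}\label{l:front}
Start from any $\sigma_1,\dots,\sigma_q\in\Tc$ and from $h_j=0$. Then $O(n)$ sweeps, with block problems solved to accuracy $2^{-O(n)}$, yield a certified path for the problem $(n,\tau_0,0)$.
\end{lemma}
\begin{proof}
Put
\[
x_j=\min\{|\sigma_j-\sigma^*_j|,\delta\},\qquad y_j=4M_1|h_j-h_j^*|,\qquad y_0=0.
\]
At every sweep, $x_0=y_q=0$ and $y_j\le8M_1\bar h\le\delta/2$. Let $\mu$ be the accuracy of the block solutions. If $x_j<\delta$, then \eqref{e:der} gives
\begin{equation}\label{e:err}
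x^+_{j+1}\le\frac{r_jx_j+y_{j+1}}4+O(\mu),\qquad y_j^+\le\frac{x_j}4+\frac{y_{j+1}}{2r_j}+O(\mu).
\end{equation}
Define $\varpi_0=1$, $\varpi_{j+1}=r_j\varpi_j$, and
\[
\mathcal E_p=\max_{j\le p}\frac{\max(x_j,y_j)}{\varpi_j}.
\]
Let $\mu'=O(\mu\bar r^{\,q})$ bound the error terms in \eqref{e:err} after division by the weights. Take $\mu$ so small that $7\mu'\le\delta/(2\bar r^{\,q})$. Fix an integer $J$ with $(7/8)^J\bar r\le1/2$.

We claim that, for each $p\le q$,
\begin{equation}\label{e:front}
\mathcal E_p\le\frac{\delta}{2\varpi_p}\qquad\text{after }pJ\text{ sweeps and after every later sweep.}
\end{equation}
This is trivial for $p=0$. Suppose that it holds for all indices up to some $p<q$. From sweep $pJ$ on, the claim for index $j$ gives $x_j\le\delta/2$ for each $j\le p$. Thus \eqref{e:err} applies to these $j$. The only term of $\mathcal E^+_{p+1}$ that it does not cover is $y^+_{p+1}\le\delta/2$. Since $\frac34\mathcal E+\mu'\le\max\{\frac78\mathcal E,7\mu'\}$ for every $\mathcal E\ge0$, we obtain
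\[
\mathcal E_{p+1}^+\le\max\Bigl\{\frac78\mathcal E_{p+1},\frac{\delta}{2\varpi_{p+1}}\Bigr\}.
\]
After $pJ$ sweeps, we also have
\[
\mathcal E_{p+1}\le\max\{\mathcal E_p,\delta/\varpi_{p+1}\}\le\bar r\delta/\varpi_{p+1}.
\]
So $J$ further sweeps establish \eqref{e:front} for $p+1$, and the bound then persists. This proves the claim.

After $qJ$ sweeps, \eqref{e:err} applies to all blocks. As $y_q=0$, we get $\mathcal E_q^+\le\max\{\frac78\mathcal E_q,7\mu'\}$. The weights lie between $\bar r^{-q}$ and $\bar r^{\,q}$, and block solutions are uniformly Lipschitz in $(\sigma,h)$. For a suitable $\mu=2^{-O(n)}$, another $O(n)$ sweeps therefore bring all block values within $\Gamma^{-4n}$ of $v^*$. These values, with $v_n=0$, define a path with $|\Theta|\le\Gamma^{-3n}$.
\end{proof}

\begin{algorithm}[H]
\caption{Truncated sweeps with tables of fixed accuracy}\label{alg:1}
Set $\hat U_0=0$\;
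\For{$n=1,\dots,T-1$}{
At each node, run the sweeps \eqref{e:sweep} for horizon $n$ and refine the result by Lemma~\ref{l:newton}\;
Form the Bernstein polynomial $\hat U_n$ from the computed initial values\;}
Run the sweeps for horizon $T$ from $\tau_0$\;
\Return{the resulting path, refined to $b$ bits}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:det}]
Use Algorithm~\ref{alg:1}, solving horizons below $k$ directly as block problems. By induction and Lemmas~\ref{l:newton} and~\ref{l:front}, every table satisfies \eqref{e:table}. Errors do not accumulate, because the sweeps converge to the exact MFE. Horizon $n$ requires a bounded number of runs, each with $O(n)$ sweeps over $O(n)$ blocks, at cost $O(\log(n+1))$ per block. Summing over $n$ and adding the final refinement gives the bound.
\end{proof}

\section{A Dimension-Free Algorithm}\label{s:rand}

\subsection{Statement of the Main Result}

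The number of nodes in Algorithm~\ref{alg:1} is exponential in $d$. When $\Lambda=5$, every window of the game is well posed with a population-independent terminal cost of the relevant size. We can then dispense with the tables.

\begin{theorem}\label{t:rand}
Suppose that Assumption~\ref{a:1} holds and that the game is $(5,\varepsilon)$-unique. There is a randomized algorithm that, given $T$, $b$ and $\tau_0\in\Tc$, terminates almost surely and computes the horizon-$T$ MFE to $b$ bits. Its output is always correct. The expected number of evaluations is
\[
O(T^\nu+T\log b),
\]
and the expected number of arithmetic operations is at most $O(d^3)$ times this bound. The exponent $\nu$, the implied constants and the parameters of the algorithm depend only on $\beta$, $K$ and $\varepsilon$.
\end{theorem}

\begin{remark}
The norm on differences of measures is arbitrary, so $K$ need not grow with the dimension. For example, fix $\X$, $\Act$, $V_0$, the discount factor and the regularizer, and use the norm $\max_i\|\xi_i\|_1$. If the bounds implicit in Assumption~\ref{a:1} hold uniformly over the populations in this norm, then $K$ is independent of $N$, because $B$ is block diagonal.
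\end{remark}

We solve the problem $(n,\tau_0,g)$, for $|g|\le4$, by recursion on $n$. Let $z^*$ be its solution, let $\omega$ be its weights, and put $\vartheta=\sqrt\theta$. The algorithm does not know $\omega$. The proof has three components.
\begin{enumerate}
\item A fixed fraction of all times are \emph{records} of the weights.
\item At any time $m$ away from the endpoints, a bounded number of shorter problems determines $z_m^*$ to a fixed accuracy.
\item If $m$ is a record, each further pair of shorter problems reduces the error by a factor that is exponentially small in $n$.
\end{enumerate}
Constants in this section depend only on $\beta$, $K$ and $\varepsilon$. A \emph{call with accuracy $\mu$} returns a path within $\mu$ of the solution of a shorter problem.

\subsection{Step 1: Records Have Positive Density}

Call $m$ a \emph{left record} if $\vartheta^{m-t}\omega_t\le\omega_m$ for all $t\le m$. Call it a \emph{right record} if $\vartheta^{t-m}\omega_t\le\omega_m$ for all $t\ge m$. Put
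\[
\gamma=\log(1/\vartheta),\qquad\kappa=\frac{\gamma}{2(\gamma+\log M)},\qquad\ell=\lfloor\kappa n/8\rfloor.
\]
We assume that $n$ exceeds a constant $n_0$, which we enlarge finitely many times. In particular, $\ell\ge\kappa n/16$ and $3\beta^\ell\le1/4$. By \eqref{e:G}, the solution of any problem with terminal value of norm at most $4$ then satisfies
\begin{equation}\label{e:54}
|v_t|\le4\text{ at all times},\qquad|v_t|\le5/4\text{ at least }\ell\text{ steps before its end}.
\end{equation}

\begin{lemma}\label{l:pliss}
A uniformly random integer $m\in[2\ell,n-2\ell]$ is a left or right record with probability at least $\kappa/2$.
\end{lemma}
\begin{proof}
This is the argument of Pliss \cite{Pliss}. Let $t_*$ maximize $\omega_t$, and suppose that $t_*\ge n/2$. The running maximum of $\log\omega_t+\gamma t$ increases by at least $\gamma n/2$ on $[0,t_*]$. It increases only at left records, and by at most $\gamma+\log M$ each time. There are thus at least $\kappa n$ left records. If $t_*<n/2$, the same argument in reversed time gives $\kappa n$ right records. Only $4\ell\le\kappa n/2$ times are excluded, and there are at most $n$ candidates.
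\end{proof}

\subsection{Step 2: Fixed Accuracy at One Time}

\begin{lemma}\label{l:coarse}
Fix $\delta>0$. There are constants $J_0$, $\mu_0$ and $n_0$, depending also on $\delta$, with the following property. For $n>n_0$ and $m\in[2\ell,n-2\ell]$, at most $J_0$ calls with accuracy $\mu\le\mu_0$, on the windows $[0,m]$ and $[m,n]$, produce $\tau\in\Tc$ and $w$ with $|w|\le3$ and
\[
|\tau-\tau_m^*|+|w-v_m^*|\le\delta.
\]
\end{lemma}
\begin{proof}
For $|w|\le3$, let $\lambda(w)$ be the final measure of the problem $(m,\tau_0,w)$. Let $U(\tau)$ be the initial value of the problem $(n-m,\tau,g)$. Both maps are $M$-Lipschitz by Corollary~\ref{c:lip}, and $|U|\le5/4$. Hence
\[
\Psi(w)=w-U(\lambda(w))
\]
is $M_2$-Lipschitz, where $M_2=1+M^2\ge5$.

For $|f|\le3/2$, let $z(f)$ be the path with terminal value $g$ whose only other tilt is $f$ at time $m$. Let $\mathbf w(f)$ be its value at time $m$. By splitting and joining paths at $m$, we see that $|\mathbf w(f)|\le11/4$, that $\Psi(\mathbf w(f))=f$, and that $\mathbf w(\Psi(w))=w$ whenever $|\Psi(w)|\le3/2$.

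The derivative $\mathbf w'(f)$ is the map $\varphi_m\mapsto\eta_m$ for \eqref{e:lin} on $[0,n]$ along $z(f)$. Its norm is at most $M$. Let $\mathcal H(f)$ be the same map for the window $[m-k,m+k]$, where $k\le\ell$. The difference of the two linear solutions solves the window problem with data only at the endpoints. Apply \eqref{e:green}, with the weights of $z(f)$, once to bound these data and once to return to time $m$. This gives
\[
\|\mathbf w'(f)-\mathcal H(f)\|\le2M^2\theta^{2k}.
\]
For fixed $k$, the window system has a bounded inverse by \eqref{e:green}. Its coefficients are Lipschitz in $f$ by Corollary~\ref{c:lip}.

Given $w$ with $f=\Psi(w)$ and $|f|\le3/2$, two calls yield $\hat f$ with $|\hat f-f|\le(M+1)\mu$. They also yield the points of $z(f)$ on the window up to $O_k(\mu)$. Let $\hat{\mathcal H}$ be the window map formed from these computed points. Choose first $k$ large, and then $\alpha\in(0,1]$ and $\mu_0$ small, so that
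\[
\|\mathbf w'(f')-\hat{\mathcal H}\|\le\frac1{2M_2}\qquad\text{for all $f'$ between $f$ and $(1-\alpha)f$}.
\]
The update $w^+=w-\alpha\hat{\mathcal H}\hat f$ then satisfies
\[
|w^+-\mathbf w((1-\alpha)f)|\le\frac{\alpha|f|}{2M_2}+\alpha(M+1)^2\mu.
\]
For small $\mu_0$, it follows that $|w^+|\le3$ and
\[
|\Psi(w^+)|\le(1-\alpha/2)|\Psi(w)|+\alpha M_2(M+1)^2\mu.
\]
Start from $w=0$, where $|\Psi|\le5/4$. For small $\mu_0$, the residual stays below $3/2$ and falls below $\delta/(2M)$ in a bounded number of steps. By Corollary~\ref{c:lip} with $t=j=m$, the pair $(\lambda(w),w)$ is then within $\delta/2$ of $z_m^*$. One more call approximates $\lambda(w)$ within $\delta/2$.
\end{proof}

\subsection{Step 3: Exponential Gain at a Record}

We first transfer \eqref{e:green} to the nonlinear problem on a window.

\begin{lemma}\label{l:local}
There are constants $\delta_0>0$ and $M_3\ge1$ with the following property. Let $z$ solve the problem on $[s,e]$ with initial measure $\tau\in\Tc$ and terminal value $w$, where $|w|\le4$. Put
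\[
y_t=\omega_t\Bigl(\vartheta^{t-s}\frac{|\tau-\tau_s^*|}{\omega_s}+\vartheta^{e-t}\frac{|w-v^*_e|}{\omega_e}\Bigr).
\]
If $\max_ty_t\le\delta_0$, then $|z_t-z_t^*|\le M_3y_t$ on $[s,e]$.
\end{lemma}
\begin{proof}
We may assume that the data differ from those of $z^*$, so that $y_t>0$. Let $x_t=|z_t-z_t^*|$. The differences satisfy the linearized equations along $z^*$, up to remainders of order $x_t^2+x_{t+1}^2$ at step $t$. A remainder $\psi_t$ in the forward equation can be moved to the backward equations by setting $\eta_{t+1}=v_{t+1}-v^*_{t+1}+B_t^{-1}\psi_t$. Neighboring weights are comparable, so \eqref{e:green} gives
\[
x_t\le M'y_t+M'\sum_{j=s}^e\theta^{|t-j|}\frac{\omega_t}{\omega_j}x_j^2
\]
for a constant $M'\ge1$. We have $y_j/\omega_j\le\vartheta^{-|t-j|}y_t/\omega_t$. Hence $Y=\max_tx_t/y_t$ satisfies
\[
Y\le M'+M''Y\max_tx_t,\qquad M''=\frac{2M'}{1-\vartheta}.
\]
Thus $\max_tx_t\le1/(2M'')$ implies $Y\le2M'$.

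Take $M_3=2M'$ and $\delta_0=1/(8M'M'')$. Move the data along the segment from $(\tau^*_s,v^*_e)$ to $(\tau,w)$. The quantity $\max_tx_t$ starts at zero and varies continuously. Whenever it is at most $1/(2M'')$, it is at most $M_3\delta_0=1/(4M'')$. It therefore never reaches $1/(2M'')$, and the estimate follows.
\end{proof}

Fix a window $[s,e]\subset[\ell,n-\ell]$ of length $\ell$. Define two maps through the overlapping intervals $[0,e]$ and $[s,n]$:
\begin{itemize}
\item $\Lft(w)$ is the measure at time $s$ of the solution on $[0,e]$ with data $(\tau_0,w)$;
\item $\Rgt(\tau)$ is the value at time $e$ of the solution on $[s,n]$ with data $(\tau,g)$.
\end{itemize}
Then $\Lft(v^*_e)=\tau_s^*$ and $\Rgt(\tau_s^*)=v_e^*$. For other arguments, these solutions may be far from $z^*$ outside the window. The next proof needs no control of them there.

\begin{lemma}\label{l:gain}
There are constants $\delta\in(0,1]$ and $M_4$ such that the following holds.
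\begin{enumerate}
\item[(a)] If $e$ is a left record and $|w-v_e^*|\le\delta$, then
\[
|\Rgt(\Lft(w))-v_e^*|\le M_4^2\theta^\ell|w-v_e^*|.
\]
\item[(b)] If $s$ is a right record and $\tau\in\Tc$ satisfies $|\tau-\tau_s^*|\le\delta$, then
\[
|\Lft(\Rgt(\tau))-\tau_s^*|\le M_4^2\theta^\ell|\tau-\tau_s^*|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $M_4=M^2M_3$. Let $\tilde z$ solve the window problem with data $(\tau_s^*,w)$. Follow $z^*$ up to time $s$ and $\tilde z$ afterwards. This gives a path on $[0,e]$ with terminal value $w$ and the single interior tilt $v_s^*-\tilde v_s$. It is admissible by \eqref{e:54}. Removing this tilt gives the path that defines $\Lft(w)$. Corollary~\ref{c:lip}, with $t=j=s$, yields
\[
|\Lft(w)-\tau_s^*|\le M|\tilde v_s-v_s^*|.
\]
By Lemma~\ref{l:local},
\begin{equation}\label{e:L}
\frac{|\Lft(w)-\tau_s^*|}{\omega_s}\le M_4\vartheta^\ell\frac{|w-v_e^*|}{\omega_e}\qquad\text{if}\quad\max_{s\le t\le e}\vartheta^{e-t}\frac{\omega_t}{\omega_e}|w-v_e^*|\le\delta_0.
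\end{equation}

Next let $\tilde z$ solve the window problem with data $(\tau,v_e^*)$. Continue it by the solution on $[e,n]$ with data $(\tilde\tau_e,g)$. This gives an admissible path on $[s,n]$ with value $v_e^*$ at time $e$. Its only interior tilt is at $e$, and has norm at most $M|\tilde\tau_e-\tau_e^*|$. Removing the tilt gives
\[
|\Rgt(\tau)-v_e^*|\le M^2|\tilde\tau_e-\tau_e^*|.
\]
By Lemma~\ref{l:local} again,
\begin{equation}\label{e:R}
\frac{|\Rgt(\tau)-v_e^*|}{\omega_e}\le M_4\vartheta^\ell\frac{|\tau-\tau_s^*|}{\omega_s}\qquad\text{if}\quad\max_{s\le t\le e}\vartheta^{t-s}\frac{\omega_t}{\omega_s}|\tau-\tau_s^*|\le\delta_0.
\end{equation}

Take $\delta=\min\{1,\delta_0/M_4\}$. In case (a), the record property gives the hypothesis of \eqref{e:L}. For $\tau=\Lft(w)$, the maximum in \eqref{e:R} is then at most
\[
M_4|w-v^*_e|\max_{s\le t\le e}\vartheta^\ell\frac{\omega_t}{\omega_e}\le M_4\delta\le\delta_0,
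\]
because $\vartheta^\ell\le\vartheta^{e-t}$. Composing \eqref{e:L} and \eqref{e:R} cancels the weights and proves (a).

In case (b), the record property gives the hypothesis of \eqref{e:R}. For $w=\Rgt(\tau)$, the maximum in \eqref{e:L} is at most $M_4\delta\max_t\vartheta^\ell\omega_t/\omega_s\le\delta_0$. Composing the two estimates in this order proves (b).
\end{proof}

\subsection{The Recursion}

Take $\delta$ from Lemma~\ref{l:gain}, and let $J$ be a constant fixed below. Every call in Algorithm~\ref{alg:2} is a recursive call, followed by refinement to accuracy $\mu=\Gamma^{-9n}$ using Lemma~\ref{l:newton}.

\begin{algorithm}[H]
\caption{A certified path for the problem $(n,\tau_0,g)$}\label{alg:2}
\If{$n\le n_0$}{\Return{the path obtained by Lemma~\ref{l:newton} from the values $(0,\dots,0,g)$}}
\Repeat{one of the two joined paths is certified}{
Draw an integer $m$ uniformly from $[2\ell,n-2\ell]$\;
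Compute $(\tau,w)$ as in Lemma~\ref{l:coarse}\;
With $[s,e]=[m-\ell,m]$, apply $w\leftarrow\Rgt(\Lft(w))$ a total of $J$ times\;
With $[s,e]=[m,m+\ell]$, apply $\tau\leftarrow\Lft(\Rgt(\tau))$ a total of $J$ times\;
For each of the two runs, join $v_1,\dots,v_m$ from its last call to $\Lft$ with $v_{m+1},\dots,v_n$ from its last call to $\Rgt$\;}
\Return{the certified path}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:rand}]
The starting path in the base case is admissible by \eqref{e:G}. Whatever $m$ is drawn, Lemma~\ref{l:coarse} and \eqref{e:54} show that every call has its initial measure in $\Tc$ and a terminal value of norm at most $4$. Every call also has length at most $n-\ell$. The recursion is therefore well defined, and it returns only certified paths.

Suppose that $m$ is a record, and consider the run to which Lemma~\ref{l:gain} applies. Let $a_j$ be the error of its iterate after $j$ rounds, so that $a_0\le\delta$. For large $n_0$, we have $\mu\le\mu_0$, $M_4^2\theta^\ell\le\theta^{\ell/2}\le1/2$ and $4\Gamma^n\mu\le\delta$. The maps $\Lft$ and $\Rgt$ are $\Gamma^n$-Lipschitz, so inexact calls add at most $2\Gamma^n\mu$ per round. Hence the iterates stay within $\delta$ of their target, and
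\[
a_{j+1}\le\theta^{\ell/2}a_j+2\Gamma^n\mu,\qquad a_j\le\theta^{j\ell/2}+4\Gamma^{-8n}.
\]
Since $\ell\ge\kappa n/16$, there is a constant $J$ with $a_{J-1}\le\Gamma^{-7n}$. The two paths of the last round are then within $\Gamma^{2n}a_{J-1}+2\Gamma^n\mu\le\Gamma^{-4n}$ of $z^*$. The joined values therefore define a certified path.

By Lemma~\ref{l:pliss}, each pass through the loop succeeds with probability at least $\kappa/2$, conditionally on the earlier passes. A pass makes at most $J_0+4J$ calls. Refinements and tests take $O(n\log n)$ further evaluations. Let $\mathcal C(n)$ be the supremum of the expected number of evaluations over problems of length at most $n$. Then $\mathcal C(n_0)=O(1)$, and for $n>n_0$,
\[
\mathcal C(n)\le\frac{2(J_0+4J)}{\kappa}\,\mathcal C\bigl(\lfloor(1-\kappa/16)n\rfloor\bigr)+O(n\log n).
\]
The recursion has depth $O(\log n)$, so $\mathcal C(n)=O(n^\nu)$ for a constant $\nu$. All linear algebra takes $O(d^3)$ operations per evaluation. Finally, apply the algorithm to $(T,\tau_0,0)$ and refine its output by Lemma~\ref{l:newton}.
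\end{proof}

\section{From Finite-Horizon MFE to Approximate Infinite-Horizon MFE}\label{s:inf}

An infinite-horizon \emph{$\epsilon$-MFE} is a policy flow, together with the flow of measures that it generates, such that no agent can lower its discounted regularized cost by more than $\epsilon V_0$. The next result assumes neither that infinite-horizon MFEs are unique nor that finite-horizon MFEs converge.

\begin{corollary}
Let $0<\epsilon<1/10$ and $\tau_0\in\Tc$. Under the hypotheses of Theorem~\ref{t:det}, an infinite-horizon $\epsilon$-MFE from $\tau_0$ can be computed with $O(\log^3(1/\epsilon)\log\log(1/\epsilon))$ evaluations. Under those of Theorem~\ref{t:rand}, $O(\log^{\nu'}(1/\epsilon))$ evaluations suffice in expectation, where $\nu'$ and the constant depend only on $\beta$, $K$ and $\varepsilon$. The output lists the first $O(\log(1/\epsilon))$ policies; later policies are the myopic ones along the generated flow.
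\end{corollary}
\begin{proof}
Choose $T=O(\log(1/\epsilon))$ with $\beta^T\le\epsilon/2$. Compute a certified path for $(T,\tau_0,0)$, and refine it until its tilts are at most $\epsilon(1-\beta)/2$. Extend it by $v_t=0$ for $t>T$, and use at time $t$ the policy determined by $(\tau_t,v_{t+1})$. This policy generates $(\tau_t)$ exactly.

The bounded sequence $v$ solves the Bellman equations, up to constants, for the costs $c+f_t$, where $f_t=v_t-G(\tau_t,v_{t+1})$. The policy is therefore optimal for these costs. By \eqref{e:G}, $|f_t|\le1-\beta$ for $t\ge T$. The expected discounted sum of the added costs differs between any two policies by at most
\[
V_0\sum_t\beta^t|f_t|\le V_0(\epsilon/2+\beta^T)\le\epsilon V_0.\qedhere
\]
\end{proof}

\section{Relation to Contraction and Monotonicity}\label{s:ex}

We first show that both standard hypotheses imply robust uniqueness.

\begin{proposition}\label{p:std}
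Suppose that Assumption~\ref{a:1} holds, and let $0<\Lambda\le5$. In each of the following cases, the game is $(\Lambda,\varepsilon)$-unique for some $\varepsilon>0$ depending on the game.
\begin{enumerate}
\item[(a)] On $\Tc\times\{|w|\le1+\Lambda/(1-\beta)\}$, in some norms on the population blocks, the increments of $F$ and $G$ satisfy
\begin{align*}
\|\Delta F_i\|&\le a_i\|\Delta\tau_i\|+b_i\textstyle\sum_j\|\Delta\tau_j\|+g_i\|\Delta w_i\|,\\
\|\Delta G_i\|&\le l_i\textstyle\sum_j\|\Delta\tau_j\|+\beta_i\|\Delta w_i\|,
\end{align*}
with nonnegative coefficients, and for some $r\in(\max_ia_i,1/\beta)$,
\[
V(r):=\sum_i\frac{b_i/r+g_il_i/(1-\beta_ir)}{1-a_i/r}<1.
\]
\item[(b)] The discount factors are equal, the kernels do not depend on $\tau$, and $c_i=c_i^0(x,a)+h_i(x,\tau)$ with $\langle h(\tau)-h(\tau'),\tau-\tau'\rangle\ge0$ for all $\tau,\tau'$.
\end{enumerate}
\end{proposition}

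In the notation of \cite{AB}, take $a_i=\overline K_i-K_i$, $b_i=K_i+\overline L_iK_i/\rho_i$, $g_i=\beta_iK_i/\rho_i$ and $l_i=\overline L_i$. Then $V$ is the variational contraction function of that paper. Part (a) requires the Lipschitz bounds on a ball that also contains the values of the perturbed games.

\begin{proof}
Consider the differences of two MFEs of a perturbed game with the same initial measure. Below, $\varepsilon'=O(\varepsilon)$ accounts for changes of norm.

(a) Put $X_i=\max_{t\ge1}r^{-t}\|\Delta\tau_{t,i}\|$, $Y_i=\max_{t\ge1}r^{-t}\|\Delta v_{t,i}\|$ and $X=\sum_iX_i$. Then
\[
Y_i\le(l_i+\varepsilon')X+\beta_irY_i,\qquad X_i\le(a_iX_i+b_iX)/r+g_iY_i.
\]
Hence $X\le(V(r)+O(\varepsilon'))X$. For small $\varepsilon$, all differences vanish.

(b) Here $D=\beta A^\top$ on $\E$ and $\langle\xi,C\xi\rangle\ge0$. By compactness, $\langle\eta,B\eta\rangle\le-\gamma\|\eta\|_2^2$ on $\Tc\times\{|w|\le W\}$ for some $\gamma>0$. These relations are preserved when the derivatives are averaged along a segment. Therefore, with $\Delta f_0=0$,
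\[
\beta\langle\Delta\tau_{t+1},\Delta v_{t+1}\rangle-\langle\Delta\tau_t,\Delta v_t\rangle\le-\beta\gamma\|\Delta v_{t+1}\|_2^2-\langle\Delta\tau_t,\Delta f_t\rangle.
\]
Multiply by $\beta^t$, sum over $t<n$, and use $\Delta v_n=\Delta f_n$. This gives
\[
\gamma\sum_{t=1}^n\beta^t\|\Delta v_t\|_2^2\le\varepsilon'\sum_{t=1}^n\beta^t\|\Delta\tau_t\|_2^2.
\]
On the other hand, $\|\Delta\tau_{t+1}\|_1\le\|\Delta\tau_t\|_1+O(\|\Delta v_{t+1}\|_2)$. By Young's convolution inequality, the sum on the right is at most $O((1-\sqrt\beta)^{-2})$ times the sum on the left. For small $\varepsilon$, both sums vanish.
\end{proof}

A single rate $r$, as in part (a), leads to estimates of the form
\begin{equation}\label{e:single}
\Bigl\|\frac{\partial\tau_T}{\partial\tau_0}\Bigr\|=O(r^T),\qquad\Bigl\|\frac{\partial v_0}{\partial v_T}\Bigr\|=O(r^{-T})
\end{equation}
along all equilibria. Our theorems go beyond this situation, already with two states.

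\begin{proposition}\label{p:ex}
For every $\beta\in(0,1)$, there is an entropy-regularized game with one population, two states and two actions that satisfies Assumption~\ref{a:1}, is $(5,\varepsilon)$-unique for some $\varepsilon>0$, and violates \eqref{e:single} for every $r>0$.
\end{proposition}
\begin{proof}
Let $\X=\Act=\{-1,1\}$. Describe a measure by its mean $m$, and write a value function as $v(x)=yx$. Choose smooth functions $g$, $\kappa$ and $\chi$ as follows:
\begin{itemize}
\item $|g|\le1/2$, $g=0$ on $[-1/8,1/8]$, $g(1/4)=1/4$ and $g'(1/4)=2$;
\item $0\le\kappa\le1/8$, $\kappa$ is supported in $[-1/8,1/8]$, and $\kappa(0)=1/8$;
\item $\chi$ is supported in $[-1,1]$, $\chi(0)=0$ and $\chi'(0)=1=\max|\chi'|$.
\end{itemize}
Let $\lambda=1-\beta/16$ and $\rho=\beta/64$. For small $s>0$, put $k(m)=-\lambda s\chi(m/s)$ and
\[
c(x,a,m)=xk(m),\qquad p(x'\mid x,a,m)=\tfrac12\bigl(1+x'[g(m)+\kappa(m)(x-m)+a/8]\bigr).
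\]
The bracket has modulus at most $7/8$, and Assumption~\ref{a:1} holds. A direct computation gives
\[
F(m,y)=g(m)-\tfrac18\tanh(8y),\qquad G(m,y)=k(m)+\beta\kappa(m)y.
\]

We can take $V_0=O(s)$. All values of the perturbed games in Definition~\ref{d:rob} then satisfy $|y|=O(s)$. Suppose that the value at time $t+1$ is a function $U(m)$ with Lipschitz constant less than $1$, as it is at the terminal time. The equation $m'=F(m,U(m'))$ then has a unique solution, which depends on $m$ only through $g(m)$. Since $g=0$ on the support of $\kappa$, the value at time $t$ is
\[
k(m)+\beta\kappa(m)\bar y+f_t(m)
\]
for a constant $\bar y=O(s)$. Its Lipschitz constant is at most $\lambda+O(s)+O(\varepsilon)$, which is less than $1$ for small $s$ and $\varepsilon$. Backward induction proves $(5,\varepsilon)$-uniqueness.

The MFE from $m_0=1/4$ is constant and equal to $(1/4,0)$. Along it, $P_t=0$ and $R_t=2$, so $\partial m_T/\partial m_0=2^T$. The MFE from $m_0=0$ is constant and equal to $(0,0)$. Along it, $A_t=0$, $B_t=-1$, $D_t=\beta/8$, and $P_t=-\lambda$ for $t<T$. Hence $L_t=2$ for $t<T-1$, and $\partial y_0/\partial y_T=2^{T-1}\beta/8$. Thus \eqref{e:single} would require both $r\ge2$ and $r\le1/2$.
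\end{proof}

\section{Conclusion}

For smooth, controllable regularized MFGs with positive kernels, robust uniqueness suffices to compute finite-horizon equilibria with polynomially many evaluations and real arithmetic operations. This holds even when the equilibrium equations are exponentially ill conditioned. If uniqueness also survives perturbations of large amplitude and small Lipschitz constant, the number of evaluations depends on the dimension only through the regularity and robustness constants.

We have not optimized the constants, and our proof gives a large exponent $\nu$. We do not know whether a dimension-free algorithm can have an absolute exponent, or whether Algorithm~\ref{alg:2} can be derandomized at polynomial cost. It would also be of interest to weaken the controllability assumption, and to replace exact evaluations by samples.

\begin{thebibliography}{99}
\bibitem{AKS} B. Anahtarci, C. D. Kariksiz and N. Saldi. Q-learning in regularized mean-field games. \emph{Dynamic Games and Applications} 13, 2023.
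\bibitem{AB} U. Ayd{\i}n and T. Ba\c{s}ar. Variational contraction conditions for iterative algorithms in multi-population discrete-time regularized mean-field games. arXiv:2605.23906, 2026.
\bibitem{ABS} U. Ayd{\i}n, T. Ba\c{s}ar and N. Saldi. Approximation of discrete-time infinite-horizon mean-field equilibria via finite-horizon mean-field equilibria. arXiv:2509.01039, 2025.
\bibitem{ABSm} U. Ayd{\i}n, T. Ba\c{s}ar and N. Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.
\bibitem{BDP} C. Bonatti, L. J. D\'iaz and E. R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. \emph{Annals of Mathematics} 158, 2003.
\bibitem{CCD} J.-F. Chassagneux, D. Crisan and F. Delarue. Numerical method for FBSDEs of McKean--Vlasov type. \emph{Annals of Applied Probability} 29, 2019.
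\bibitem{CIS} G. Contreras, R. Iturriaga and H. S\'anchez-Morgado. On the creation of conjugate points for Hamiltonian systems. \emph{Nonlinearity} 11, 1998.
\bibitem{CK} K. Cui and H. Koeppl. Approximately solving mean field games via entropy-regularized deep reinforcement learning. \emph{AISTATS}, 2021.
\bibitem{DM} F. Delarue and S. Menozzi. A forward--backward stochastic algorithm for quasi-linear PDEs. \emph{Annals of Applied Probability} 16, 2006.
\bibitem{GHXZ} X. Guo, A. Hu, R. Xu and J. Zhang. Learning mean-field games. \emph{NeurIPS}, 2019.
\bibitem{GHZ} X. Guo, A. Hu and J. Zhang. MF-OMO: an optimization formulation of mean-field games. \emph{SIAM Journal on Control and Optimization} 62, 2024.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese Journal of Mathematics} 2, 2007.
\bibitem{Light} B. Light. Computing and learning stationary mean field equilibria with low-dimensional interactions: algorithms and applications. arXiv:2502.12024, 2025.
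\bibitem{Mane} R. Ma\~n\'e. A proof of the $C^1$ stability conjecture. \emph{Publications Math\'ematiques de l'IH\'ES} 66, 1987.
\bibitem{NSAZ} S. Na, S. Shin, M. Anitescu and V. M. Zavala. On the convergence of overlapping Schwarz decomposition for nonlinear optimal control. \emph{IEEE Transactions on Automatic Control} 67, 2022.
\bibitem{Per} J. P\'erolat et al. Scaling mean field games by online mirror descent. \emph{AAMAS}, 2022.
\bibitem{Pliss} V. A. Pliss. On a conjecture of Smale. \emph{Differentsial'nye Uravneniya} 8, 1972.
\bibitem{SBR} N. Saldi, T. Ba\c{s}ar and M. Raginsky. Markov--Nash equilibria in mean-field games with discounted cost. \emph{SIAM Journal on Control and Optimization} 56, 2018.
\bibitem{Smale} S. Smale. Newton's method estimates from data at one point. In \emph{The Merging of Disciplines}, Springer, 1986.
\bibitem{YAB} J. Yan, U. Ayd{\i}n and T. Ba\c{s}ar. Horizon-independent contraction for continuous-time discounted regularized mean-field games. arXiv:2608.27723, 2026.
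\bibitem{YGH} B. Yardim, A. Goldman and N. He. When is mean-field reinforcement learning tractable and relevant? \emph{AAMAS}, 2024. arXiv:2402.05757.
\end{thebibliography}

\end{document}
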